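\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\hp}{\mathrm{H}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\Ga}{\bm{\Gamma}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Linear Precoding With Arbitrary Codebooks: The Large-System Limit of the Rayleigh Downlink With a Bounded Number of Streams per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the best weighted sum rate of linear precoding in a large multiple-input multiple-output (MIMO) broadcast channel when the input distributions, the block length and the decoders are optimized together with the precoder. The channel is i.i.d.\ Rayleigh, static and perfectly known. The number of users is proportional to the number $M$ of transmit antennas, while the signal-to-noise ratio and the number of antennas per user are fixed. The transmitted signal is a sum of independently encoded layers, each occupying a bounded number of spatial dimensions. We allow $O(M)$ layers with arbitrary codebooks, and $e^{o(M)}$ further layers that satisfy a spectral flatness condition. We prove that no such scheme gains more than $o(M)$ over Gaussian inputs with time sharing and with interference treated as noise. The same holds for Gaussian rate splitting with a stream for every subset of users. For equal weights and noise levels the limit is explicit, and regularized zero forcing attains it. The proof rests on an entropic central limit theorem and a random matrix inequality, both uniform in the block length.
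\end{abstract}
\begin{IEEEkeywords}
MIMO broadcast channel, linear precoding, arbitrary input distributions, rate splitting, large-system analysis, entropic central limit theorem.
\end{IEEEkeywords}

\section{Introduction}
The capacity region of the MIMO Gaussian broadcast channel is achieved by dirty paper coding (DPC), which encodes all messages jointly \cite{wss}. Practical transmitters encode their streams separately and add them after linear precoding. The best rate under this restriction is much less understood than the capacity. Separate encoding turns the downlink into an interference network, and the best inputs of such networks are in general unknown.

Much is known if the inputs are Gaussian and interference is treated as noise. Uplink--downlink duality \cite{vt,vjg} and the analysis of Tse and Hanly \cite{th} then give the large-system performance of the optimal beams \cite{sbdm}. These beams are weighted versions of regularized zero forcing (RZF) \cite{phs,wcds}. The loss of zero forcing relative to DPC at high signal-to-noise ratio (SNR) was computed in \cite{lj}.

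However, those two assumptions can be costly. Discrete inputs create interference that a receiver can partly resolve \cite{dtd,sq}, and improper inputs can outperform proper ones \cite{hju}. Rate splitting can yield an unbounded gain with only two users \cite{lys}. Precoding with finite alphabets was studied in \cite{wu}. Jin, Zheng, Chen and Xiao \cite{gqmp} formulated weighted sum-rate maximization for arbitrary input distributions as a generalized quadratic matrix program, and gave an algorithm that finds a stationary point for given inputs. These works do not determine the global optimum over precoders and inputs. To our knowledge, exact converses that justify Gaussian inputs with interference treated as noise need a weak-interference condition, as in \cite{av}. In a loaded downlink the total interference at a receiver need not be weak.

\subsection{Contributions}
First, we find this global optimum, up to $o(M)$, for the static i.i.d.\ Rayleigh downlink with perfect channel knowledge, fixed SNR and fixed load (Theorems 2 and 3). The converse covers every superposition of $O(M)$ independently encoded layers of bounded spatial rank. The codebooks and decoders are arbitrary and may depend on the channel, the block length is unlimited, and one layer may carry data for many users. Subexponentially many further layers are allowed if they are flat in the sense of Section III. Within this class, finite alphabets, lattice codes, improper signaling and interference decoding give no gain per antenna at any fixed SNR. Neither does the full Gaussian rate-splitting scheme of \cite{lys}. Achievability follows from known results; the converse is our contribution.

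Second, we develop two tools for this converse. One is an entropic central limit theorem whose constant does not depend on the dimension (Theorem 1). The other is a one-sided matrix version of the Tse--Hanly formula. It holds simultaneously for weight matrices of every size that have bounded norm and take boundedly many values, even if they are chosen after the channel is seen (Proposition 2).

Several ingredients are borrowed. Weak Gaussian side information is used as in stochastic localization \cite{eldan,em}. Martingale embeddings were applied to central limit theorems in \cite{emz}. The comparison of the Zolotarev and Wasserstein distances is due to Rio \cite{rio} on the line and to Bo{\l}botowski and Bouchitt\'e \cite{bb} in higher dimension; we include a proof. We also use the weak regularity argument of \cite{fk}, a covariance transformation of the kind introduced in \cite{vjg}, a matrix fixed-point equation of the kind studied in \cite{hrs}, and the scalability argument of \cite{yates}.

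\subsection{Notations}
Vectors and matrices are in boldface. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\preceq$ is the semidefinite order. Mutual information $\mathcal I$ and differential entropy $h$ are in nats. ``With high probability'' means on a set of channel matrices whose probability tends to one as $M\to\infty$.

Section II states the central limit theorem, and Section III describes the model. Section IV gives the main results and the propositions behind them. Section V evaluates the limit, and Section VI concludes. All proofs are in the appendices.

\section{A Dimension-Free Entropic Central Limit Theorem}
A receiver in a large downlink sees many weak independent interferers. Over a long block their sum need not resemble Gaussian noise. For instance, if the interferers use random codes of small enough total rate, the receiver can decode and remove them all. The following theorem bounds the departure from Gaussianity by the effect of a noisy observation on the covariance of each summand.

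\begin{theorem}
Let $\m v_1,\dots,\m v_L$ be independent real random vectors of any common dimension, with covariance matrices $\m C_\ell$. Let $\m z\sim\mathcal N(\m 0,\nu\m I)$, $\nu\ge1$, be independent of them. For each $\ell$, let $O_\ell$ be an observation of $\m v_\ell$ such that $\m v_\ell+\mathcal N(\m 0,\m I/2)$ is a stochastically degraded version of $O_\ell$. Then
\begin{equation}\label{clt}
h\Big(\m z+\sum_\ell\m v_\ell\Big)\ge\frac12\ln\det\Big(2\pi e\Big(\nu\m I+\sum_\ell\m C_\ell\Big)\Big)-8\sum_\ell\E\big\|\Cov(\m v_\ell|O_\ell)-\m C_\ell\big\|_1 .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\section{System Model and Problem Formulation}
A transmitter with $M$ antennas serves $K$ receivers with $r$ antennas each. Over a block of $n$ channel uses,
\begin{equation}
\m y_k=(\m H_k\otimes\m I_n)\m x+\m z_k,\qquad \m z_k\sim\mathcal{CN}(\m 0,\nu_k\m I),\qquad k=1,\dots,K.
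\end{equation}
The matrices $\m H_k\in\mathbb C^{r\times M}$ have i.i.d.\ $\mathcal{CN}(0,1/M)$ entries. They are drawn once and known to all nodes, and $\m H$ denotes their vertical stack. We fix integers $r,d\ge1$, constants $\rho>0$ and $b\ge2$, and a sequence $L_M\ge2rK$ with $\ln L_M=o(M)$. We let $M\to\infty$ with $rK/M\to\beta\in(0,\infty)$. The noise levels $\nu_k\in[1,b]$, which model path loss, and the weights $\mu_k\in[0,1]$ are deterministic.

A \emph{scheme} consists of a block length $n$ and $L$ layers:
\begin{equation}
\m x=\sum_{\ell=1}^L(\m P_\ell\otimes\m I_n)\m s_\ell,\qquad q_\ell=\frac1n\E\|\m s_\ell\|^2,\qquad\sum_\ell q_\ell\le\rho M .
\end{equation}
Here $\m P_\ell\in\mathbb C^{M\times d}$ has orthonormal columns, since any further factor can be absorbed in $\m s_\ell\in\mathbb C^{dn}$. The vector $\m s_\ell$ is an arbitrary function of data $W_{\ell1},\dots,W_{\ell K}$ and of randomness private to the layer. All the $W_{\ell k}$ and all the private random variables are independent. Receiver $k$ wants $W_k=(W_{\ell k})_\ell$, and its rate is
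\begin{equation}
R_k=\frac1n\,\mathcal I(W_k;\m y_k).
\end{equation}
By Fano's inequality, an upper bound on these rates applies to reliable communication with any decoders. With this normalization $\rho$ is the usual SNR.

A layer is \emph{flat} if $\E[\m s_\ell\m s_\ell^\hp]\preceq bq_\ell\m I$. This holds whenever $n\le b$. It also holds if the symbols have zero mean, are uncorrelated in time and have a constant spatial covariance. A scheme is \emph{admissible} if $L\le L_M$ and at most $brK$ layers are not flat. Every part of the scheme may depend on $\m H$. Our problem is to find
\begin{equation}\label{problem}
R^\star(\m H)=\sup_{\text{admissible schemes}}\ \sum_k\mu_kR_k .
\end{equation}

\emph{Example 1:} Each user has its own precoder with at most $d$ streams and an arbitrary codebook. Then $L=K$, and flatness is not needed. One may add $K$ common layers, each encoded jointly for any set of users.

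\emph{Example 2:} In the broadcast problem of \cite{gqmp}, $n=1$ and each user has an $M\times M$ precoder. Suppose that each input vector has independent entries, as with QAM, or independent blocks of at most $d$ entries. Each block is then a flat layer, and $L\le KM$.

\emph{Example 3:} Gaussian rate splitting \cite{lys} has $2^K-1$ streams, so we treat it separately. Every nonempty set $\cS$ of users has a Gaussian stream with covariance $\m Q_\cS$, where $\sum_\cS\tr\m Q_\cS\le\rho M$. Its rate $R_\cS$ is divided among the members of $\cS$. For every $k$ and every collection $\mathcal C$ of sets containing $k$, the rates obey
\begin{equation}\label{rs}
\sum_{\cS\in\mathcal C}R_\cS\le\ln\det\Big(\m I+\Big(\nu_k\m I+\sum_{\cS\not\ni k}\m H_k\m Q_\cS\m H_k^\hp\Big)^{-1}\sum_{\cS\in\mathcal C}\m H_k\m Q_\cS\m H_k^\hp\Big).
\end{equation}

\section{Optimal Precoding in the Large-System Limit}
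\subsection{Main Results}
Put $F_M(0)=0$ and, for $\rho>0$,
\begin{equation}\label{F}
F_M(\rho)=\sup\Big\{\frac rM\sum_k\mu_k\E\ln(1+\gamma_k):\ \frac rM\sum_k\E\Big[\frac{\nu_k\gamma_k}{\rho}+\frac{\gamma_k}{1+\gamma_k}\Big]\le1\Big\}.
\end{equation}
The supremum is over nonnegative scalar random variables $\gamma_k$, which represent signal-to-interference-plus-noise ratios (SINRs). Let $\hat F_M$ be the least concave majorant of $F_M$. Since $F_M$ is nondecreasing and $0\le F_M(\rho)\le\rho$, the function $\hat F_M$ is nondecreasing and $1$-Lipschitz.

\begin{theorem}
Under the assumptions of Section III, for every $\epsilon>0$ the following hold with high probability.
\begin{enumerate}
\item $|R^\star(\m H)/M-\hat F_M(\rho)|\le\epsilon$. The lower bound is attained with Gaussian inputs, interference treated as noise, and time sharing between two precoders.
\item Every Gaussian rate-splitting scheme of Example 3 has weighted sum rate at most $M(\hat F_M(\rho)+\epsilon)$.
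\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\begin{theorem}
If in addition $\mu_k=\nu_k=1$ for all $k$, then $R^\star(\m H)/M$ converges in probability to
\begin{equation}\label{f}
f_\beta(\rho)=\max_{0<\alpha\le\beta}\alpha\ln(1+\gamma),\qquad\text{where $\gamma>0$ solves}\quad\frac\gamma\rho+\frac{\gamma}{1+\gamma}=\frac1\alpha .
\end{equation}
The limit is attained without time sharing, by Gaussian inputs and RZF beams to $\lfloor\alpha M\rfloor-o(M)$ receive antennas chosen independently of $\m H$, where $\alpha$ is the maximizer.
\end{theorem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\subsection{Reduction to Gaussian Inputs}
To cover improper signals we use real coordinates. Identify $\m v\in\mathbb C^n$ with $\sqrt2(\Re\m v,\Im\m v)\in\mathbb R^{2n}$. The noise then has covariance $\nu_k\m I$, and multiplication by the imaginary unit is an orthogonal matrix $\m J=-\m J^\tp$. For matrices of any size put
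\[
\tau(\m A)=\frac{\tr\m A}{2n},\qquad\|\m A\|_\tau=\tau(\m A^\tp\m A)^{1/2}.
\]
Thus $\tau(\Cov\m s_\ell)\le q_\ell$. The real form of $\m H_k\otimes\m I_n$ is
\begin{equation}\label{real}
\hat{\m H}_k=\sum_{a=1}^{2r}\m g_{ka}\otimes\m J_a .
\end{equation}
The row vectors $\m g_{ka}$ are the real and imaginary parts of the rows of $\m H_k$. For row $i$, the corresponding matrices $\m J_a$ are $\m e_i\otimes\m I$ and $\m e_i\otimes\m J$, where $\m e_i\in\mathbb R^r$ is a coordinate vector.

Let $\m U_{\ell k}$ be the real form of $\m H_k\m P_\ell\otimes\m I_n$, and put $p_{\ell k}=\|\m H_k\m P_\ell\|_F^2$ and $\sigma=2+\sqrt\beta$. With high probability $\|\m H\|\le\sigma$. We work on this event and take $M$ so large that $rK\le2\beta M$. Then
\begin{equation}\label{links}
\|\m U_{\ell k}\|^2\le p_{\ell k},\qquad\sum_kp_{\ell k}\le d\sigma^2,\qquad\sum_k\m U_{\ell k}^\tp\m U_{\ell k}\preceq\sigma^2\m I .
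\end{equation}

A \emph{Gaussian configuration} is a finite family of triples $(\m P_\ell,\Si_\ell,\cS_\ell)$. Here $\Si_\ell\succeq\m 0$ is a real matrix of order $2nd$, and $\cS_\ell$ is a set of receivers at which layer $\ell$ is counted as useful signal. Put
\[
\m C_{\ell k}=\m U_{\ell k}\Si_\ell\m U_{\ell k}^\tp,\qquad\m C_k=\sum_{\ell:\,k\in\cS_\ell}\m C_{\ell k},\qquad\m N_k=\nu_k\m I+\sum_{\ell:\,k\notin\cS_\ell}\m C_{\ell k}.
\]
The \emph{value} of the configuration is
\begin{equation}
G=\sum_k\mu_k\,\tau\big(\ln(\m N_k+\m C_k)-\ln\m N_k\big).
\end{equation}

\begin{proposition}
Let $\|\m H\|\le\sigma$ and $t,\delta>0$, and consider any scheme. Put
\[
\cS_\ell=\{k:p_{\ell k}>\delta\},\qquad\chi=\frac\delta t\Big(6+4\ln\Big(1+\frac{dL}{\delta\rho M}\Big)\Big).
\]
There are matrices $\Si_\ell\succeq\m 0$, with $\Si_\ell\preceq\Cov\m s_\ell$ and $\Si_\ell\preceq\m I/t$, whose configuration satisfies
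\begin{equation}\label{red}
\sum_k\mu_kR_k\le G+\big(2t+\delta+32d\sigma^2\sqrt\chi\big)\rho M+\sigma\sqrt{rdK\rho M\chi}.
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\subsection{Reduction to Scalar Power Control}
The matrices $\Si_\ell$ need not commute, so a Gaussian configuration may still try to align interference in time. We bound its value through a dual uplink with matrix-valued powers $\La_k\succeq\m 0$ of order $2nr$. For a matrix $\et$ of order $2n$ write $\tilde\et=\m I_r\otimes\et$. For $\et\succ\m 0$ define
\begin{equation}\label{psi}
\Psi_{\La}(\et)=\m I+\frac1M\sum_k\pi\big(\La_k(\m I+\tilde\et\La_k)^{-1}\big),\qquad\pi(\m B)=\frac12\sum_a\m J_a^\tp\m B\m J_a .
\end{equation}
The map $\pi$ preserves order, its values commute with $\m J$, and $\pi(\m I)=r\m I$. For invertible $\La_k$, the argument of $\pi$ in \eqref{psi} equals
\[
(\La_k^{-1}+\tilde\et)^{-1}=\tilde\et^{-1}-\tilde\et^{-1}(\La_k+\tilde\et^{-1})^{-1}\tilde\et^{-1}.
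\]
By continuity, it is always symmetric and lies between $\m 0$ and $\La_k$. It also follows that $\Psi_\La(\et)$ is concave in $\La$ and decreasing in $\et$, and that
\begin{equation}\label{scal}
\Psi_\La(s\et)-\m I\succeq s^{-1}\big(\Psi_\La(\et)-\m I\big),\qquad s\ge1 .
\end{equation}

\begin{proposition}
Fix $\kappa,\epsilon\in(0,1)$ and an integer $Q\ge1$. There is $\theta>0$ such that, with high probability, the following holds for all $n$ simultaneously. Let $\m 0\preceq\La_k\preceq\m I/\kappa$ take at most $Q$ distinct values, and let $\et\succ\m 0$ satisfy $\et^{-1}\preceq\Psi_\La(\et)$. Then there is a set $\cB$ of at most $\epsilon K$ receivers such that
\begin{equation}\label{key}
\sum_{k\in\cS}\m v_k^\tp\tilde\et^{-1}\m v_k\le(1+\epsilon)\|\m x\|^2+\sum_{k\notin\cS}\m v_k^\tp\La_k\m v_k,\qquad\m v_k=\hat{\m H}_k\m x,
\end{equation}
for every $\m x$ and every set $\cS$ that is disjoint from $\cB$ and has $|\cS|\le\theta K$.
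\end{proposition}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\begin{proposition}
Fix $b',\epsilon>0$. There is $\theta>0$ such that, with high probability, $G\le M(\hat F_M(\rho)+\epsilon)$ for every $n$ and every Gaussian configuration with
\[
\sum_\ell\tau(\Si_\ell)\le\rho M,\qquad\sum_\ell\|\Si_\ell\|_\tau\le b'M,\qquad\max_\ell|\cS_\ell|\le\theta K .
\]
\end{proposition}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\subsection{Discussions}
Some bound on the rank of a layer is necessary. A single layer with $d=M$ can implement DPC, which exceeds \eqref{f}, as Section V shows. We do not know whether Theorem 2 holds for all $d=o(M)$, or whether the conditions on flatness and on $L$ can be removed.

The theorem concerns the term of order $M$, and we give no rate of convergence. It does not exclude useful gains in small systems, at an SNR that grows with $M$, or under imperfect channel knowledge \cite{dai}.

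\section{Numerical Results}
Take $\beta=1$ and $\mu_k=\nu_k=1$. By duality \cite{vjg}, DPC attains $\ln\det(\m I+\frac{\rho M}{rK}\m H^\hp\m H)$. Per antenna, this tends to $2\ln(1+g)-g^2/\rho$, where $g>0$ solves $g(1+g)=\rho$ \cite{vs}. Table I compares this value with \eqref{f}.

\begin{table}[h]
\centering
\caption{Limiting sum rates in bits per transmit antenna, $\beta=1$.}
\begin{tabular}{cccc}
SNR $\rho$ & Optimal $\alpha$ & Best admissible scheme & DPC\\\hline\hline
0 dB & 1.00 & 0.69 & 0.84\\
10 dB & 0.77 & 1.94 & 2.72\\
20 dB & 0.77 & 3.91 & 5.48\\
30 dB & 0.82 & 6.41 & 8.61\\\hline
\end{tabular}
\end{table}

As $\rho\to\infty$, the DPC value is $\ln\rho-1+o(1)$. The stationarity condition \eqref{stat} gives $f_1(\rho)=x_*-1+o(1)=\ln\rho-\ln\ln\rho-1+o(1)$. Hence the limiting loss per antenna grows like $\ln\ln\rho$, and no admissible choice of codebooks and decoders reduces it.

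\section{Conclusion}
We have determined the large-system optimum of linear precoding on the i.i.d.\ Rayleigh downlink over all admissible schemes. These include all codebooks and decoders when each user has a bounded number of streams. The Tse--Hanly power-control formula, derived for linear receivers, is thus an information-theoretic limit for this whole class.

\section*{Appendix A\\Proofs of Theorems 1--3}
\begin{IEEEproof}[Proof of Theorem 1]
Center the vectors and put $\m u_\ell=\sqrt2\,\m v_\ell$. Let $\m u_\ell^G$ be a centered Gaussian vector with the covariance of $\m u_\ell$, and let $\m z_0$ be standard Gaussian, all independent. Let $\psi$ be any function with a $1$-Lipschitz gradient.

\emph{Step 1: One summand.} Drop the index, and put $\m D=\Cov\m u$ and $\omega=\E\|\Cov(\m u|O)-\m D\|_1$. Taking traces gives $\E\|\E[\m u|O]\|^2\le\omega$. Hence $\E\|\E[\m u\m u^\tp|O]-\m D\|_1\le2\omega$.

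Observe $\m y_s=s\m u+\m b_s$ for $0\le s\le1$, where $\m b$ is a standard Brownian motion. Let $\m m_s$ and $\m A_s$ be the posterior mean and covariance of $\m u$ at time $s$. Given $\m y_1$, the path is independent of $\m u$, so the path is a degraded version of $O$. Jensen's inequality therefore gives
\[
\E\|\m m_s\|^2\le\omega,\qquad\E\|\m A_s-\m D\|_1\le3\omega .
\]
The filtering equations \cite{ls,em} are $d\m y_s=\m m_s\,ds+d\m w_s$ and $d\m m_s=\m A_s\,d\m w_s$, where the innovation $\m w$ is a Brownian motion. Thus $\int_0^1\E\tr\m A_s^2\,ds\le\omega$. The martingale $\m y_s+(1-s)\m m_s$ runs from $\m 0$ to $\m u+\m b_1$, and its differential is $(\m I+(1-s)\m A_s)\,d\m w_s$.

Let $\psi_s$ be the convolution of $\psi$ with $\mathcal N(\m 0,(1-s)\m I+(1-s)^2\m D)$. Then $\|\nabla^2\psi_s\|\le1$. It\^o's formula along the martingale gives
\[
\E\psi(\m u+\m z_0)-\E\psi(\m u^G+\m z_0)=\frac12\int_0^1\E\tr\Big[\nabla^2\psi_s\cdot\big(2(1-s)(\m A_s-\m D)+(1-s)^2\m A_s^2\big)\Big]ds .
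\]
The stochastic integral has mean zero, because the martingale is square integrable and $\nabla\psi_s$ grows at most linearly. The right side is at most $(3\omega+\omega)/2=2\omega$ in absolute value.

\emph{Step 2: The sum.} Put $\m p=\m z_0+\sum_\ell\m u_\ell$ and $\m p'=\m z_0+\sum_\ell\m u^G_\ell$. Translates of $\psi$ have $1$-Lipschitz gradients. Replacing the summands one at a time therefore gives $|\E\psi(\m p)-\E\psi(\m p')|\le2\sum_\ell\omega_\ell$.

By Brenier's theorem \cite{brenier}, we can couple the two vectors so that $\m p'=\nabla\phi(\m p)$ with $\phi$ convex. Let $e$ be the convex conjugate of $\phi+\|\cdot\|^2/2$. It is convex, its gradient is $1$-Lipschitz, and $\nabla e(\m p+\m p')=\m p$. So $\psi(\m a)=(\|\m a\|^2-e(2\m a))/2$ has a $1$-Lipschitz gradient, which equals $(\m p'-\m p)/2$ at the midpoint $(\m p+\m p')/2$. Expanding $\psi$ about the midpoint gives $\psi(\m p')-\psi(\m p)\ge\|\m p'-\m p\|^2/4$. Hence $\E\|\m p'-\m p\|^2\le8\sum_\ell\omega_\ell$.

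\emph{Step 3: Entropy.} Add independent $\mathcal N(\m 0,(2\nu-1)\m I)$ noise to $\m p$ and to $\m p'$. By joint convexity, the relative entropy of the first resulting law with respect to the second is at most $\E\|\m p'-\m p\|^2/2\le4\sum_\ell\omega_\ell$. The second law is Gaussian with the same mean and covariance as the first. The relative entropy is therefore the difference of their entropies, which is unchanged by scaling. Since $\omega_\ell=2\,\E\|\Cov(\m v_\ell|O_\ell)-\m C_\ell\|_1$, this proves \eqref{clt}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 2]
\emph{Converse.} Fix $t>0$ and let $\Si_\ell$ be as in Proposition 1. A flat layer has $\|\Cov\m s_\ell\|\le2bq_\ell$ in real coordinates, so $\|\Si_\ell\|_\tau\le\sqrt{2b}\,q_\ell$. Every layer has $\|\Si_\ell\|_\tau\le\sqrt{q_\ell/t}$, and at most $2b\beta M$ layers are not flat. By the Cauchy--Schwarz inequality,
\[
\sum_\ell\|\Si_\ell\|_\tau\le b'M,\qquad b'=\sqrt{2b}\,\rho+\sqrt{2b\beta\rho/t}.
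\]
The constant $b'$ does not depend on $\delta$. Take $\theta$ from Proposition 3 for $b'$ and $\epsilon/2$, and set $\delta=d\sigma^2/(\theta K)$. Then $|\cS_\ell|\le\theta K$ by \eqref{links}, and $\chi=O((1+\ln L_M)/M)\to0$. Propositions 1 and 3 give, uniformly over admissible schemes,
\[
\frac1M\sum_k\mu_kR_k\le\hat F_M(\rho)+\frac\epsilon2+2t\rho+o(1).
\]
It suffices to choose $t=\epsilon/(8\rho)$.

\emph{Rate splitting.} Take $\theta$ from Proposition 3 for $d=1$, $b'=\rho$ and $\epsilon/2$. Summing \eqref{rs} over $k$ with the full collections gives $\sum_\cS|\cS|R_\cS\le\sigma^2\rho M$. So the streams with $|\cS|>\theta K$ have total rate $O(1)$. Discard them, which only reduces interference. Split each remaining $\m Q_\cS$ into rank-one terms, and give each term the set $\cS$. This is a Gaussian configuration with $n=1$ and $\Si_\ell=q_\ell\m I_2$. By \eqref{rs}, its value bounds the weighted rate of the remaining streams, and Proposition 3 applies.

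\emph{Achievability.} Regard the $rK$ receive antennas as separate users with channel rows $\m h_i$ and the noise levels and weights of their receivers. We use two known facts.
\begin{itemize}
\item For deterministic, uniformly bounded $\lambda_i\ge0$, the quantity $\m h_i(\m I+\sum_{j\ne i}\lambda_j\m h_j^\hp\m h_j)^{-1}\m h_i^\hp$ differs from $\eta$ by $o(1)$ in probability, uniformly in $i$. Here $\eta$ is the positive solution of $\eta^{-1}=1+\frac1M\sum_j\lambda_j/(1+\lambda_j\eta)$ \cite{th,wcds}.
\item The SINRs equal to $\lambda_i$ times this quantity are achievable in the downlink, with beams $(\m I+\sum_j\lambda_j\m h_j^\hp\m h_j)^{-1}\m h_i^\hp$ and total power $\sum_i\nu_i\lambda_i$ \cite{vt}.
\end{itemize}

The value $\hat F_M(\rho)$ is approached by time sharing between two powers. Since $F_M(\rho')\le2\beta\ln(1+\rho'/(2\beta))$, a phase whose power exceeds a large constant contributes arbitrarily little and can be left silent. So consider one phase with bounded power $\rho'$, and variables $\gamma_k$ feasible in \eqref{F} for $\rho'$. Replacing values above a constant $\gamma_{\max}$ by zero costs at most $\rho'\ln(1+\gamma_{\max})/\gamma_{\max}$.

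Draw an independent copy $\gamma_i$ of $\gamma_k$ for each antenna $i$ of receiver $k$. By Chebyshev's inequality, some realization makes the three quantities
\[
\frac1M\sum_i\mu_i\ln(1+\gamma_i),\qquad A=\frac1M\sum_i\nu_i\gamma_i,\qquad\eta=1-\frac1M\sum_i\frac{\gamma_i}{1+\gamma_i}
\]
differ from their means by $o(1)$. Feasibility gives $\rho'\E\eta\ge\E A\ge1-\E\eta$, so $\E\eta\ge1/(1+\rho')$. Hence the numbers $\lambda_i=\gamma_i/\eta$ are bounded. They satisfy the fixed-point equation with this $\eta$, and $\sum_i\nu_i\lambda_i\le(\rho'+o(1))M$.

By the two facts, Gaussian inputs attain the desired weighted rate up to $o(M)$. Scaling the power by $1-o(1)$ costs another $o(M)$. The two phases use at most $2rK$ layers of rank one, so the scheme is admissible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 3]
Since $f_\beta$ is continuous in $\beta$, we may write $\beta$ for $rK/M$. We show that $F_M=f_\beta$ and that $f_\beta$ is concave.

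Put $x=\ln(1+\gamma)$ and $c(x)=(e^x-1)/\rho+1-e^{-x}$. Then $F_M(\rho)$ is the supremum of $\beta\E x$ subject to $\beta\E c(x)\le1$. We have $(xc'-c)'=xc''$, and $c''$ is increasing. So $c(x)/x$ strictly decreases up to a point $x_*$ and strictly increases afterwards. If $\rho\le1$ then $x_*=0$, and otherwise
\begin{equation}\label{stat}
\rho=\frac{(x_*-1)e^{x_*}+1}{1-(1+x_*)e^{-x_*}}.
\end{equation}
The greatest convex minorant of $c$ is linear on $[0,x_*]$ and equals $c$ beyond $x_*$. By Jensen's inequality, any feasible $x$ can be replaced by a constant, or by a variable with values in $\{0,x_*\}$, with the same mean. This gives $F_M=f_\beta$. The objective in \eqref{f} is $x/c(x)$, subject to $c(x)\ge1/\beta$. Its maximizer is unique, and satisfies $\alpha=\beta$ or $x=x_*$.

By uniqueness and the envelope theorem, $f_\beta$ is continuously differentiable. At each $\rho$, its derivative equals that of one of two branches.

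On the branch $\alpha=\beta$ we have $\rho=\beta(e^x-1)w$, where $w=(1-\beta+\beta e^{-x})^{-1}>0$. Then
\[
\frac1\beta\frac{d^2\rho}{dx^2}=e^xw+\beta(1+e^{-x})w^2+2\beta^2(e^x-1)e^{-2x}w^3>0,
\]
so $\beta x$ is concave in $\rho$.

On the branch $x=x_*$, equation \eqref{stat} shows that the derivative is
\[
\frac{x\gamma}{\rho^2c(x)^2}=\frac x\gamma\Big(\frac1x-\frac1\gamma\Big)^2 .
\]
Both $x/\gamma$ and $1/x-1/\gamma$ are positive and decreasing in $x$, the second because $2\sinh(x/2)>x$. Moreover, $x_*$ is nondecreasing in $\rho$, since it minimizes $\rho^{-1}\gamma/x+(1-e^{-x})/x$ and $\gamma/x$ is increasing.

Thus $f_\beta'$ is a continuous selection from two continuous nonincreasing functions. It is therefore nonincreasing, and $\hat F_M=f_\beta$. In the achievability argument we may give the same $\gamma$ to $\alpha M-o(M)$ fixed antennas and zero to the others. The nonzero $\lambda_i$ are then equal, so the beams are RZF beams.
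\end{IEEEproof}

\section*{Appendix B\\Proofs of Propositions 1--3}
\begin{IEEEproof}[Proof of Proposition 1]
Observe each layer through the process $s\mapsto s\,\m s_\ell+\m b_\ell(s)$, with independent Brownian motions $\m b_\ell$. Given these observations the layers remain independent. Let $\m A_\ell(s)$ be the posterior covariance of $\m s_\ell$ at time $s$, and let $\m A(s)$ be the block-diagonal matrix with these blocks. Put $P=2n\rho M$. The law of total covariance and the filtering equations give
\begin{equation}\label{loc}
\E\tr\m A(s)\le P,\qquad\int_0^\infty\E\tr\m A(s)^2\,ds\le P,
\end{equation}
and show that $\m A(s)$ is a supermartingale in the semidefinite order.

For $s\in[t,2t]$, let $\Theta$ denote all observations up to time $s$, and put $\Si_\ell=\E\m A_\ell(s)$. Then $\Si_\ell\preceq\Cov\m s_\ell$. Comparison with the estimate $\m s_\ell+\m b_\ell(s)/s$ gives $\Si_\ell\preceq\m I/t$. We choose $s$ at the end.

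\emph{Step 1: Splitting the rates.} Split $W_k$ into $W_k'$, which collects the $W_{\ell k}$ with $k\in\cS_\ell$, and the rest. By the chain rule, and by revealing all other layers in each remaining term,
\begin{equation}\label{split}
\mathcal I(W_k;\m y_k)\le\mathcal I(W_k';\Theta)+\mathcal I(W_k';\m y_k|\Theta)+\sum_{\ell:\,k\notin\cS_\ell}\mathcal I(W_{\ell k};\m U_{\ell k}\m s_\ell+\m z_k).
\end{equation}
The $W_k'$ are independent, so the first terms sum over $k$ to at most $\mathcal I((\m s_\ell)_\ell;\Theta)\le sP/2\le2tn\rho M$.

If $k\notin\cS_\ell$, then $\m U_{\ell k}\m s_\ell+\m z_k$ is a degraded version of $\sqrt\delta\,\m s_\ell+\mathcal N(\m 0,\m I)$, which does not depend on $k$. By independence of the $W_{\ell k}$, the last terms sum over $k$ to at most $\delta P/2=\delta n\rho M$.

Revealing the layers with $k\in\cS_\ell$ bounds the middle term by
\begin{equation}\label{mid}
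\frac12\ln\det\big(2\pi e(\m N_k+\m C_k)\big)-h\Big(\m z_k+\sum_{\ell:\,k\notin\cS_\ell}\m U_{\ell k}\m s_\ell\,\Big|\,\Theta\Big).
\end{equation}

\emph{Step 2: The interference.} Apply Theorem 1 conditionally on $\Theta$, taking for $O_\ell$ the observation of layer $\ell$ during $[s,s+2\delta]$. This observation is equivalent to $\m s_\ell+\mathcal N(\m 0,\m I/(2\delta))$. Since $\|\m U_{\ell k}\|^2\le\delta$, the degradation condition holds. Put
\[
\m N_k(\Theta)=\nu_k\m I+\sum_{\ell:\,k\notin\cS_\ell}\m U_{\ell k}\m A_\ell(s)\m U_{\ell k}^\tp,
\]
whose mean is $\m N_k$. On matrices $\succeq\m I$, the function $\ln\det$ is $1$-Lipschitz in the trace norm. By \eqref{links}, the weighted sum of \eqref{mid} over $k$ is thus at most
\begin{equation}\label{errs}
nG+8d\sigma^2\,\E\|\m A(s+2\delta)-\m A(s)\|_1+\frac12\sum_k\E\|\m N_k(\Theta)-\m N_k\|_1 .
\end{equation}
The summands of $\m N_k(\Theta)$ are independent, so
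\[
\sum_k\E\|\m N_k(\Theta)-\m N_k\|_F^2\le\sum_\ell\sum_{k\notin\cS_\ell}p_{\ell k}^2\,\E\tr\m A_\ell(s)^2\le\delta d\sigma^2\,\E\tr\m A(s)^2 .
\]
By \eqref{loc} and the Cauchy--Schwarz inequality, the last term of \eqref{errs} has average at most $n\sigma\sqrt{rdK\rho M\delta/t}$ over $s\in[t,2t]$.

\emph{Step 3: Stability of the posterior covariance.} Let $\phi(x)=\int_0^x\ln(1+1/(\delta y))\,dy$. This function is increasing and concave, and $\phi(x)\le x(1+\ln(1+1/(\delta x)))$. The matrix $\m A(s)$ has order $2ndL$, so Jensen's inequality gives
\[
0\le\Phi(s):=\E\tr\phi(\m A(s))\le P\Big(1+\ln\Big(1+\frac{dL}{\delta\rho M}\Big)\Big).
\]
For $x>0$ and $y\ge0$ we have
\begin{equation}\label{breg}
(\sqrt x-\sqrt y)^2\le2\big[\phi(x)+\phi'(x)(y-x)-\phi(y)\big]+\delta(x^2+y^2).
\end{equation}
If $\max(x,y)>1/\delta$, the last term alone suffices. Otherwise use $\phi''(u)\le-1/(2u)$ on $(0,1/\delta]$, together with $y\ln(y/x)-y+x\ge(\sqrt x-\sqrt y)^2$.

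Write $\m A=\m A(s)$ and $\m A'=\m A(s+2\delta)$. Since $\E[\m A'|\Theta]\preceq\m A$, the range of $\m A'$ lies in that of $\m A$ almost surely, and we work on the latter. Apply \eqref{breg} to each pair of eigenvalues of $\m A$ and $\m A'$. Multiply by the squared inner product of the eigenvectors, and sum. Since $\E\tr[\phi'(\m A)(\m A'-\m A)]\le0$, we obtain
\[
\E\|\m A^{1/2}-\m A'^{1/2}\|_F^2\le2\big(\Phi(s)-\Phi(s+2\delta)\big)+\delta\,\E\tr(\m A^2+\m A'^2).
\]
The average of the right side over $s\in[t,2t]$ is at most $(4\delta/t)\sup\Phi+2\delta P/t\le\chi P$. Also,
\[
\|\m A-\m A'\|_1\le\|\m A^{1/2}-\m A'^{1/2}\|_F\big(\|\m A^{1/2}\|_F+\|\m A'^{1/2}\|_F\big).
\]
So the average of $\E\|\m A-\m A'\|_1$ is at most $2P\sqrt\chi$. Choose $s$ at which the sum of the two errors in \eqref{errs} is at most its average. Dividing by $n$ gives \eqref{red}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition 2]
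Let $\epsilon_0>0$ be small. Write $\m A\approx\m B$ if $\|\m A-\m B\|$ is at most $\epsilon_0$ times a constant that depends only on $r,\beta,\kappa$.

\emph{Step 1: Removing the block length.} Put $\m T=\sum_k\hat{\m H}_k^\tp\La_k\hat{\m H}_k$ and $\m R=(\m I+\m T)^{-1}$. Let $\m T_k$ and $\m R_k$ be the same matrices with receiver $k$ omitted. Choose a polynomial $q$ within $\epsilon_0$ of $1/(1+x)$ on $[0,\sigma^2/\kappa]$. Then $\m R\approx q(\m T)$ and $\m R_k\approx q(\m T_k)$.

Partition the receivers into $Q$ classes on which $\La_k$ is constant. A \emph{letter} is an $M\times M$ matrix $\sum_k\m g_{ka}^\tp\m g_{ka'}$, with the sum taken over one class. A \emph{word} $\m W$ is a product of at most $\deg q$ letters. Let $\m W^{(k)}$ be the same product with receiver $k$ omitted. By \eqref{real},
\[
q(\m T)=\sum_{\m W}\m W\otimes\m B_{\m W},\qquad q(\m T_k)=\sum_{\m W}\m W^{(k)}\otimes\m B_{\m W},\qquad\sum_{\m W}\|\m B_{\m W}\|\le B .
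\]
Neither $B$ nor the number of words depends on $n$ or $M$. Put $\epsilon'=\epsilon_0/B$.

For each word and each pair $a,a'$, define a vector $\m d$ and a $K\times K$ matrix $\m O$ by
\[
d_k=\m g_{ka}\m W^{(k)}\m g_{ka'}^\tp-1_{\{a=a'\}}\frac{\tr\m W}{2M},\qquad O_{kl}=1_{\{k\ne l\}}\,\m g_{ka}\m W\m g_{la'}^\tp .
\]
We claim that, for small $\theta$ and with high probability, every partition has a set $\cB$ of at most $\epsilon_0K$ receivers such that all these $\m d$ and $\m O$ satisfy
\begin{equation}\label{words}
|d_k|\le\epsilon'\quad(k\notin\cB),\qquad\|\m O_{\cS\cS}\|\le\epsilon'\quad(\cS\cap\cB=\emptyset,\ |\cS|\le\theta K).
\end{equation}

\emph{Step 2: Proof of the claim.} Fix a partition, a word and $a,a'$. On the convex set $\{\|\m H\|\le\sigma\}$, the maps $\m H\mapsto\m O$ and $\m H\mapsto\m d$ are $C$-Lipschitz in the Frobenius norm, with $C$ independent of $M$ and of the partition. Indeed, $(\m g_{ka}\m W\m g_{la'}^\tp)_{k,l}$ is a product of boundedly many matrices of bounded norm, each constant or real-linear in $\m H$. Expanding the omitted terms expresses $\m g_{ka}\m W^{(k)}\m g_{ka'}^\tp$ as a polynomial, of bounded degree and coefficients, in the $k$-th diagonal entries of such matrices. Finally, $\tr\m W/M$ has Lipschitz constant $O(M^{-1/2})$.

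Extend both maps to all $\m H$ by first projecting onto this convex set. By Gaussian concentration, a $C$-Lipschitz real function of $\m H$ exceeds its mean by $u$ with probability at most $e^{-Mu^2/C^2}$.

Given the other rows, $\m g_{ka}\m W^{(k)}\m g_{ka'}^\tp$ has mean $1_{\{a=a'\}}\tr\m W^{(k)}/(2M)$. Its variance is $O(1/M)$ when those rows form a matrix of norm at most $\sigma$. Also, $\tr(\m W-\m W^{(k)})=O(1)$ when $\|\m H\|\le\sigma$. Hence $\E\sum_k|d_k|=o(K)$, uniformly over partitions. This sum is $C\sqrt K$-Lipschitz. It therefore exceeds any fixed positive multiple of $K$ with probability $e^{-\Omega(M^2)}$. There are only $Q^K$ partitions. So, with high probability, for each of them the first condition in \eqref{words} fails for at most $\epsilon_0K/2$ receivers in total.

Changing the sign of $\m H_k$ preserves the law of $\m H$ and all letters, and commutes with the projection. It negates row $k$ of $\m O$, so $\E\m O=\m 0$. Call $\cS$ \emph{violating} if $|\cS|\le\theta K$ and $\|\m O_{\cS\cS}\|>\epsilon'$. Fix a $1/4$-net, of size at most $9^{|\cS|}$, of the unit sphere of each $\mathbb R^\cS$. If there are $j$ disjoint violating sets, there are net vectors $\m a_i,\m a_i'$ supported on them with
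\[
\sum_{i=1}^j\m a_i^\tp\m O\m a_i'>j\epsilon'/2 .
\]
For fixed vectors, the left side is $C\sqrt j$-Lipschitz and has mean zero. The inequality thus has probability at most $e^{-2cjM}$, where $c=\epsilon'^2/(8C^2)$.

Each triple $(\cS,\m a,\m a')$ can be chosen in at most $(81e/\theta)^{\theta K}$ ways, and this is at most $e^{cM}$ for small $\theta$. Choose a constant $j$, independent of $\theta$, with $cjM\ge K\ln Q+M$. By the union bound, with high probability no partition and no $\m O$ has $j$ disjoint violating sets. For each $\m O$, add to $\cB$ the union of a maximal disjoint family of violating sets. This adds fewer than $j\theta K$ receivers per matrix. Taking $\theta$ small proves the claim.

\emph{Step 3: The fixed-point equation.} Let $\bm\zeta$ be the average of the $M$ diagonal blocks of $\m R$, and put $\bm\xi=(\bm\zeta+\m J\bm\zeta\m J^\tp)/2$. Both lie between $(1+\sigma^2/\kappa)^{-1}\m I$ and $\m I$. For $k\notin\cB$, \eqref{words} gives
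\[
(\m g_{ka}\otimes\m I)\m R_k(\m g_{ka'}^\tp\otimes\m I)\approx1_{\{a=a'\}}\bm\zeta/2,\qquad\text{hence}\qquad\m X_k:=\hat{\m H}_k\m R_k\hat{\m H}_k^\tp\approx\tilde{\bm\xi}.
\]
The matrix inversion lemma gives $\hat{\m H}_k\m R=(\m I+\m X_k\La_k)^{-1}\hat{\m H}_k\m R_k$, and the inverse has norm at most $1+\sigma^2/\kappa$. Therefore
\begin{equation}\label{diag}
\hat{\m H}_k\m R\hat{\m H}_k^\tp\approx(\tilde{\bm\xi}^{-1}+\La_k)^{-1},\qquad\hat{\m H}_k\m R(\m g_{ka}^\tp\otimes\m I)\approx\tfrac12(\m I+\tilde{\bm\xi}\La_k)^{-1}\m J_a\bm\zeta .
\end{equation}
Averaging the diagonal blocks of $\m I=\m R+\m T\m R$ gives
\[
\m I=\bm\zeta+\frac1M\sum_{k,a}\m J_a^\tp\La_k\hat{\m H}_k\m R(\m g_{ka}^\tp\otimes\m I)\approx\Psi_\La(\bm\xi)\bm\zeta .
\]
Here we used that the terms with $k\in\cB$ are bounded and that $|\cB|\le\epsilon_0K$. Since $\Psi_\La(\bm\xi)$ commutes with $\m J$, we also have $\m I\approx\Psi_\La(\bm\xi)\bm\xi$. Thus $\bm\xi^{-1}\succeq\Psi_\La(\bm\xi)-C_0\epsilon_0\m I$, with $C_0$ depending only on $r,\beta,\kappa$.

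Let $s$ be the least number with $\bm\xi\preceq s\et$. If $s>1$, then monotonicity, \eqref{scal} and the hypothesis on $\et$ give
\[
\bm\xi^{-1}\succeq(1-s^{-1}-C_0\epsilon_0)\m I+s^{-1}\et^{-1}.
\]
Minimality of $s$ forces $s^{-1}\ge1-C_0\epsilon_0$. In all cases, then,
\begin{equation}\label{comp}
\bm\xi^{-1}\succeq(1-C_0\epsilon_0)\et^{-1},\qquad\|\et^{-1}\|\le1+2\beta/\kappa .
\end{equation}

\emph{Step 4: Conclusion.} Let $\hat{\m H}_\cS$ stack the $\hat{\m H}_k$ with $k\in\cS$. Put $\m Y=\hat{\m H}_\cS\m R\hat{\m H}_\cS^\tp$ and $\m v=\hat{\m H}_\cS\m x$. By the expansion of $q(\m T)$ and the second condition in \eqref{words}, $\m Y$ is $\approx$ its block-diagonal part. By \eqref{diag}, $\m Y^{-1}\approx\mathrm{diag}_{k\in\cS}(\tilde{\bm\xi}^{-1}+\La_k)$. Minimizing a quadratic form under a linear constraint gives
\[
\m v^\tp\m Y^{-1}\m v\le\m x^\tp\m R^{-1}\m x=\|\m x\|^2+\sum_k\m v_k^\tp\La_k\m v_k .
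\]
Cancel the terms $\m v_k^\tp\La_k\m v_k$ with $k\in\cS$, and use \eqref{comp} and $\|\m v\|\le\sigma\|\m x\|$. This gives \eqref{key} when $\epsilon_0$ is small enough.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition 3]
Let $D$ be large and $\kappa$ small, and then let $\epsilon_1$ be small in terms of both. By \eqref{links}, $\sum_{\ell,k}\tau(\m C_{\ell k})\le\sigma^2\rho M$.

\emph{Step 1: Separating the link strengths.} Put $j=\lceil1/\epsilon_1\rceil$ and $\Delta_1=1$. Given $\Delta_i$, set $Q_i=2^{1+\lceil r\Delta_i^2/(\kappa\epsilon_1)^2\rceil}$. Take $\theta_i$ from Proposition 2 for $(\kappa,\epsilon_1,Q_i)$, and put $\Delta_{i+1}=\Delta_i+2d\sigma^2/\theta_i$. Let $\theta=\min_{i\le j}\theta_i/2$. We work on the intersection of the $j$ events of Proposition 2.

Given a configuration, choose $i\le j$ such that
\begin{equation}\label{band}
\sum_{\ell,k:\ \Delta_i<Kp_{\ell k}\le\Delta_{i+1}}\tau(\m C_{\ell k})\le\epsilon_1\sigma^2\rho M .
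\end{equation}
Add to $\cS_\ell$ all $k$ with $Kp_{\ell k}>\Delta_{i+1}$. This can only increase $G$, and afterwards $|\cS_\ell|\le\theta_iK$.

Call receiver $k$ \emph{heavy} if $\tau(\m C_k)>D$. The heavy receivers contribute at most $r\sigma^2\rho M\ln(1+D)/D$ to $G$. From now on set $\m C_k=\m 0$ for them.

\emph{Step 2: A dual uplink.} For $\et\succ\m 0$ define
\[
\m Z_k=\m N_k^{-1/2}\big(\m N_k^{1/2}\tilde\et^{-1}\m N_k^{1/2}\big)^{1/2}\m N_k^{-1/2},\qquad\La_k^\circ=\m Z_k\m C_k\m Z_k,\qquad\La_k=\La_k^\circ(\m I+\kappa\La_k^\circ)^{-1}.
\]
Then $\La_k\preceq\La_k^\circ$ and $\La_k\preceq\m I/\kappa$. Since $\m Z_k\m N_k\m Z_k=\tilde\et^{-1}$ and $\m Z_k\tilde\et\m Z_k=\m N_k^{-1}$,
\begin{equation}\label{dual}
\tau(\La_k^\circ\m N_k)=\tau(\tilde\et^{-1}\m C_k),\qquad\det(\m I+\tilde\et\La_k^\circ)=\det(\m I+\m N_k^{-1}\m C_k).
\end{equation}
Consider the compact convex set of symmetric $\et$ that commute with $\m J$ and lie between $(1+2\beta/\kappa)^{-1}\m I$ and $\m I$. The continuous map $\et\mapsto\Psi_{\La(\et)}(\et)^{-1}$ sends this set into itself. By Brouwer's theorem we can fix $\et$ in it with $\et^{-1}=\Psi_\La(\et)$.

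\emph{Step 3: Regularization.} There is a partition into at most $Q_i$ classes, separating heavy receivers from the others, whose class averages $\bar\La_k$ satisfy
\begin{equation}\label{reg}
\Big\|\frac1K\sum_kw_k(\La_k-\bar\La_k)\Big\|_\tau\le\frac{\epsilon_1}{\Delta_i}\qquad\text{for all }w_k\in[-1,1].
\end{equation}
To see this, start with two classes. If \eqref{reg} fails, then by convexity it fails for some signs $w_k=\pm1$. Refine the partition by these signs. By the Cauchy--Schwarz inequality and orthogonality, $\frac1K\sum_k\|\bar\La_k\|_\tau^2$ grows by more than $(\epsilon_1/\Delta_i)^2$. It never exceeds $r/\kappa^2$, so the process stops in time.

By concavity, $\Psi_{\bar\La}(\et)\succeq\Psi_\La(\et)=\et^{-1}$. Proposition 2 therefore applies to $\bar\La$ and $\et$, and provides a set $\cB$. Note that $\bar\La_k=\m 0$ for heavy $k$.

\emph{Step 4: The uplink power.} For each $\ell$, apply \eqref{key} to the set $\cS_\ell$ with $\cB$ and the heavy receivers removed. Take for $\m x$ the real form of $(\m P_\ell\otimes\m I)\m s$, with $\m s\sim\mathcal N(\m 0,\Si_\ell)$. Take expectations, divide by $2n$ and sum over $\ell$. Each $k\in\cB$ that is not heavy has $\tau((\tilde\et^{-1}+\bar\La_k)\m C_k)\le D(1+(2\beta+1)/\kappa)$. Hence
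\begin{equation}\label{pow}
\sum_k\tau(\tilde\et^{-1}\m C_k)\le\rho M+\sum_\ell\sum_{k\notin\cS_\ell}\tau(\bar\La_k\m C_{\ell k})+O(\epsilon_1M).
\end{equation}
Here and below the implied constants depend only on $r,d,\beta,\rho,b',\kappa,D$.

We now replace $\bar\La_k$ by $\La_k$. The pairs in \eqref{band} cost at most $\epsilon_1\sigma^2\rho M/\kappa$. All other pairs with $k\notin\cS_\ell$ have $p_{\ell k}\le\Delta_i/K$. For fixed $\ell$, consider the sum of $\m U_{\ell k}^\tp(\bar\La_k-\La_k)\m U_{\ell k}$ over these $k$. Each of its $d^2$ blocks is a sum of $4r^2$ terms of the form
\[
\m J_a^\tp\Big(\sum_kw_k(\bar\La_k-\La_k)\Big)\m J_{a'},\qquad|w_k|\le\Delta_i/K .
\]
By \eqref{reg}, the whole matrix has $\|\cdot\|_\tau$-norm at most $4r^2d\epsilon_1$. These pairs thus cost at most $4r^2d\epsilon_1\sum_\ell\|\Si_\ell\|_\tau=O(\epsilon_1M)$.

After the replacement, the double sum in \eqref{pow} is $\sum_k\tau(\La_k(\m N_k-\nu_k\m I))$. Using $\La_k\preceq\La_k^\circ$ and \eqref{dual}, we conclude that
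\begin{equation}\label{up}
\sum_k\nu_k\tau(\La_k)\le\sum_k\nu_k\tau(\La_k^\circ)\le(\rho+O(\epsilon_1))M .
\end{equation}

\emph{Step 5: The uplink rate.} Put $\Ga_k=\tilde\et^{1/2}\La_k\tilde\et^{1/2}$. We have $\La_k^\circ-\La_k=\kappa\La_k^{1/2}\La_k^\circ\La_k^{1/2}$. Concavity of $\ln\det$ then gives
\[
\ln\det(\m I+\tilde\et\La_k^\circ)-\ln\det(\m I+\Ga_k)\le\tr\big[(\tilde\et^{-1}+\La_k)^{-1}(\La_k^\circ-\La_k)\big]\le\kappa\tr\La_k^\circ .
\]
With \eqref{dual} and \eqref{up}, this bounds the value of the original configuration:
\begin{equation}\label{almost}
\frac GM\le\frac1M\sum_k\mu_k\tau\big(\ln(\m I+\Ga_k)\big)+\kappa\rho+r\sigma^2\rho\frac{\ln(1+D)}D+O(\epsilon_1).
\end{equation}

Multiply the fixed-point equation on both sides by $\et^{1/2}$. Since $\et$ commutes with $\m J$, this gives
\[
\et=\m I-\frac1M\sum_k\pi\big(\Ga_k(\m I+\Ga_k)^{-1}\big).
\]
Let $\bm\Pi_u$ be the spectral projection of $\et$ for the eigenvalue $u>0$, and put $w_u=\tau(\bm\Pi_u)$. These weights sum to one. Since $\bm\Pi_u$ commutes with $\m J$, we have $\tau(\bm\Pi_u\pi(\m B))=\tau(\tilde{\bm\Pi}_u\m B)$. Define the law of a scalar random variable $\gamma_{ku}\ge0$ by
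\[
\E\varphi(\gamma_{ku})=\frac{\tau\big(\tilde{\bm\Pi}_u\varphi(\Ga_k)\big)}{rw_u}\qquad\text{for all functions }\varphi .
\]
Then $u=1-\frac rM\sum_k\E[\gamma_{ku}/(1+\gamma_{ku})]$. So the $\gamma_{ku}$ are feasible in \eqref{F} for the power $\rho_u=\frac{r}{Mu}\sum_k\nu_k\E\gamma_{ku}$, and they all vanish if $\rho_u=0$. Moreover, $\sum_uw_u\rho_u=\frac1M\sum_k\nu_k\tau(\La_k)$. By \eqref{up},
\[
\frac1M\sum_k\mu_k\tau\big(\ln(\m I+\Ga_k)\big)\le\sum_uw_uF_M(\rho_u)\le\hat F_M(\rho)+O(\epsilon_1).
\]
Substitute this in \eqref{almost}. Choosing $D$ and $\kappa$, and then $\epsilon_1$, makes the total error at most $\epsilon$.
\end{IEEEproof}

\end{document}
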